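\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}
\numberwithin{equation}{section}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}

\newcommand{\D}{\mathcal D}
\newcommand{\Alg}{\mathcal A_\varepsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\EE}{\mathbf E}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\Large\bf How rare are hard win-lose games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ bimatrix game whose payoffs are independent Bernoulli random variables with parameter $p=p(n)$. We ask how small the failure probability of a polynomial-time algorithm for finding a Nash equilibrium can be. For $np\to\infty$, let
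\[
J=n^2\log\frac1{1-p^2}+n\min\Big\{np,\ \log\frac1p\Big\}.
\]
For every $\eps>0$, we give a deterministic polynomial-time algorithm that fails with probability at most $e^{-(1-\eps)J}$ for large $n$. Conversely, unless PPAD has polynomial-size circuits, every polynomial-time algorithm fails with probability at least $e^{-(1+\eps)J}$ for infinitely many $n$. Unconditionally, the probability that no equilibrium has supports of size at most $\log n$ is $e^{-(1+o(1))J}$. If $p\le n^{-c}$ for a constant $c>0$, then the second term of $J$ is sharp even where the first dominates. For $np\to0$, the exponent is $n\log(1/(np))$.
\end{abstract}

\section{Introduction}

Every finite game has a Nash equilibrium~\cite{Nash51}, but finding one is PPAD-complete~\cite{DGP09}, even with two players~\cite{CDT09}. The problem stays hard for \emph{win-lose} games, in which all payoffs are $0$ or $1$~\cite{AKV05}, and even when each row and column of the payoff matrices has at most three ones~\cite{BFGS26}. A typical win-lose game, on the other hand, is easy. The purpose of this paper is to measure how atypical the hard ones are.

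\subsection{The probability of failure}

In a \emph{random win-lose game}, the entries of the two $n\times n$ payoff matrices are independent, and each equals $1$ with probability $p=p(n)\in(0,1)$. Collevecchio, Lugosi, Vetta and Zhang~\cite{CLVZ25} solve such games in expected polynomial time for all $p$ outside two windows, one near $n^{-1}$ and one near $n^{-1/2}$. They look for a pure Nash equilibrium (PNE), then for a \emph{stable cycle} in a digraph associated with the game, and finally resort to the Lemke--Howson algorithm. Their analysis shows that the first two searches fail rarely enough to pay for the exponential cost of the third.

For that purpose, a failure probability of $2.598^{-n}$ is enough. This threshold comes from the back-up algorithm, however, and it says little about the games themselves. We therefore ask the following question.
\begin{quote}
\emph{What is the smallest failure probability that a polynomial-time algorithm can have on a random win-lose game, and what prevents it from being smaller?}
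\end{quote}
Here the running time is measured in the worst case, and an algorithm \emph{fails} if it does not output an exact Nash equilibrium. To our knowledge, the question has not been considered before.

\subsection{Overview and results}

All logarithms are natural. Define
\[
I=\begin{cases} n\min\{np,\log(1/p)\}&\text{if }np\ge1,\\ n\log(1/(np))&\text{if }np<1,\end{cases}
\qquad\qquad J=n^2\log\frac1{1-p^2}+I .
\]

\begin{tcolorbox}
\begin{tm}\label{tm:main}
Suppose that $np\to\infty$ or $np\to0$, and let $\eps>0$.
\begin{enumerate}[label=\rm(\alph*)]
\item There is a deterministic polynomial-time algorithm, depending only on $\eps$, that fails with probability at most $e^{-(1-\eps)J}$ for all large $n$.
\item Unless PPAD has polynomial-size circuits, every polynomial-time algorithm, deterministic or randomized, fails with probability at least $e^{-(1+\eps)J}$ for infinitely many $n$.
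\item If $\log n\le s\le n^{o(1)}$, then the probability that no Nash equilibrium has both supports of size at most $s$ is $e^{-(1+o(1))J}$.
\end{enumerate}
\end{tm}
\end{tcolorbox}

The first term of $J$ has a simple source. A pair of strategies with payoffs $(1,1)$ is a PNE, and there is no such pair with probability $(1-p^2)^{n^2}$. This term dominates once $np^2\gg\log n$. Our second theorem shows that the other term stays sharp far beyond that point.

\begin{tcolorbox}
\begin{tm}\label{tm:cond}
Suppose that $np\to\infty$ and $p\le n^{-c}$ for a constant $c>0$. Condition the game on having no payoff pair $(1,1)$. Then {\rm(a)}, {\rm(b)} and {\rm(c)} of Theorem~\ref{tm:main} hold with $I$ in place of $J$.
\end{tm}
\end{tcolorbox}

The minimum in $I$ reflects two ways of forcing every equilibrium into a small subgame, which can then be an arbitrary hard instance. Outside the subgame, the digraph may be acyclic, which has probability about $e^{-n^2p}$. Alternatively, one row may win against every column outside the subgame, which has probability about $p^n$. Part (a) says that, on the logarithmic scale, there is no likelier way for a game to be hard. In particular, for $(\log n)/n\le p\le n^{-c}$ and under the assumption in (b), hardness among games with no payoff pair $(1,1)$ is as rare as a single row of ones. Table~\ref{tab} lists the resulting phases. Note that $J$ is not monotone in $p$: across the third phase it falls from about $n\log n$ to about $\frac12n\log n$.

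\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Range of $p$ & Asymptotic value of $J$ & Equilibria that attain it\\ \hline\hline
$np\ll1$ & $n\log(1/(np))$ & PNE\\ \hline
$1\ll np\le\log n$ & $n^2p$ & stable cycles\\ \hline
$np\ge\log n$ and $np^2\ll\log n$ & $n\log(1/p)$ & PNE and stable $k$-fold cycles\\ \hline
$np^2\sim\lambda\log n$ & $(\lambda+\frac12)\,n\log n$ & PNE and stable $k$-fold cycles\\ \hline
$np^2\gg\log n$ & $n^2\log(1/(1-p^2))$ & PNE\\ \hline
\end{tabular}
\caption{The five phases of the exponent.}\label{tab}
\end{table}

Our bounds need only $np\ge K$ for a large constant $K$. As a by-product, they give expected polynomial time for all $p\ge K/n$; see the end of Section~\ref{sec:lower}. This covers the window of~\cite{CLVZ25} near $n^{-1/2}$, and the window near $n^{-1}$ except for bounded $np$.

Section~\ref{sec:alg} presents the algorithm. Ordinary cycles do not suffice, so it also searches for their blow-ups, which we call \emph{$k$-fold cycles}. Section~\ref{sec:reg0} treats the ranges where PNE are enough (Regime~0). In Section~\ref{sec:hubs} we isolate the vertices of very large in-degree, the \emph{hubs}, and show that the remaining vertices are very unlikely to destabilize many cycles.

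Section~\ref{sec:reg1} covers $K\le np\le\log^9n$ (Regime~1). The main step there is that, with overwhelming probability, every subgraph with no short cycle is almost acyclic. Section~\ref{sec:reg2} covers $(\log^9n)/n\le p\le n^{-\eps}$ (Regime~2), using a value of $k$ that increases by one near each of $p=n^{-1/2},n^{-1/3},\dots$. Section~\ref{sec:lower} proves the lower bounds and deduces the two theorems.

\subsection{Related work}

B\'ar\'any, Vempala and Vetta~\cite{BVV07} showed that games with Gaussian or uniform payoffs have equilibria with small supports, with high probability. Karelas, Lugosi and Zhang~\cite{KLZ26} describe the best-response cycles of random games with continuous payoffs. On the negative side, Boodaghians, Brakensiek, Hopkins and Rubinstein~\cite{BBHR20} proved that bimatrix games remain hard under random perturbations of constant size.

The closest work is~\cite{CLVZ25}, and we follow its basic plan: find many disjoint cycles by Janson's inequality, and show that they are unlikely to be all unstable. Thinning the family of cycles and exposing arcs in two rounds also appear there. Earlier, Addario-Berry, Olver and Vetta~\cite{AOV07} used undominated induced cycles, which are our stable $1$-fold cycles, to solve planar win-lose games.

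We borrow several ideas from probabilistic combinatorics. The count in Lemma~\ref{lm:spoiled} is a variant of the disjointness lemma of Erd\H{o}s and Tetali~\cite{ET90}. Lemma~\ref{lm:girth} is a sparse random analogue of the theorem of Fox, Keevash and Sudakov~\cite{FKS10} that digraphs with no short cycle are almost acyclic. Its proof cuts along poorly expanding sets, as theirs does, and uses one part of a graph to constrain the rest, in the spirit of Kleitman and Winston~\cite{KW82}. Hubs are familiar from upper tails of subgraph counts; see, for example,~\cite{LZ17}.

\section{Nash equilibria in win-lose games}\label{sec:alg}

\subsection{Preliminaries}

Let $\bm A=(a(i,j))$ and $\bm B=(b(i,j))$ be the payoff matrices of the row and column players. A pair of mixed strategies is a \emph{Nash equilibrium} if every pure strategy in the support of either one is a best response to the other.

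As in~\cite{AOV07,CLVZ25}, we represent the game by a bipartite digraph $\D$ on $V=R\cup C$, with rows $R=\{r_1,\dots,r_n\}$ and columns $C=\{c_1,\dots,c_n\}$. It has the arc $(r_i,c_j)$ when $b(i,j)=1$, and the arc $(c_j,r_i)$ when $a(i,j)=1$. Thus the payoff of a pure strategy is the probability that the opponent places on its in-neighbours. A payoff pair $(1,1)$ is a $2$-cycle. All cycles are directed, and a \emph{sink} is a vertex with no out-neighbour.

We call the $2n^2$ potential arcs \emph{slots}. The two slots between a row and a column form a \emph{cell}. Let $\PP$ be the law of $\D$, and let $\QQ$ be its law conditioned on having no $2$-cycle. Put
\[
d=np,\qquad q=\frac p{1+p}.
\]
Under $\QQ$ the cells are independent. A cell contains each of its two arcs with probability $q$, and is empty with probability $1-2q$. Under either law, $j$ given slots are all arcs with probability at most $p^j$. Hence, for every real $t>0$,
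\begin{equation}\label{eq:tail}
\text{$N$ given slots contain at least $t$ arcs with probability at most }(eNp/t)^t.
\end{equation}

We use three standard results.
\begin{itemize}
\item \emph{Colour coding}~\cite[Section 6]{AYZ95}. Let $H$ be a digraph with $v$ vertices and bounded treewidth $w$. In a digraph with $N$ vertices, a copy of $H$ can be found deterministically, if one exists, in time $2^{O(v)}N^{w+1}\log N$.
\item \emph{Janson's inequality}~\cite[Theorem 2.18]{JLR00}. Select the elements of a finite set independently, and let $\chi_i$ indicate that all of the subset $S_i$ is selected. Then all $\chi_i$ vanish with probability at most $\exp(-\mu^2/\bar\Delta)$. Here $\mu=\sum_i\EE\chi_i$, and $\bar\Delta$ is the sum of $\EE\chi_i\chi_j$ over ordered pairs with $S_i\cap S_j\neq\emptyset$, including $i=j$.
\item \emph{Freedman's inequality}~\cite{Fre75}. Suppose that a martingale has increments of absolute value at most $b$, whose conditional variances sum to at most $s^2$. Then it ends at least $t$ below its initial value with probability at most $\exp(-t^2/(2s^2+2bt))$.
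\end{itemize}

\subsection{Stable $k$-fold cycles}

\begin{tcolorbox}
\begin{df}
A \emph{$k$-fold cycle} consists of $t\ge4$ disjoint \emph{layers} $V_1,\dots,V_t$ of $k$ vertices each, together with all arcs from $V_i$ to $V_{i+1}$, where $V_{t+1}=V_1$. A $k$-fold cycle $F\subseteq\D$ is \emph{stable} if no vertex of $\D$ has more than $k$ in-neighbours in $V(F)$.
\end{df}
\end{tcolorbox}

A $k$-fold cycle with $v$ vertices has $kv$ arcs. In $\D$, its layers alternate between $R$ and $C$. For $k=1$ we obtain the stable cycles of~\cite{CLVZ25} that have no chord.

\begin{tcolorbox}
\begin{lm}\label{lm:NE}
If $F$ is a stable $k$-fold cycle, then the uniform distributions on $V(F)\cap R$ and $V(F)\cap C$ form a Nash equilibrium.
\end{lm}
\end{tcolorbox}
\begin{proof}
The payoff of a pure strategy is proportional to its number of in-neighbours in $V(F)$. This number is at least $k$ on $V(F)$, and at most $k$ everywhere.
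\end{proof}

To see the need for $k>1$, suppose that $p=o(1)$ and $np^2\ge3\log n$. Then, with high probability, every two rows have a common out-neighbour, so no $1$-fold cycle is stable.

\subsection{The algorithm}

Fix $\eps\in(0,1/10]$, and set
\[
\delta=\frac{\eps^2}8,\qquad \rho=\frac{\delta\eps}{100},\qquad \gamma=\frac{\rho\eps}8,\qquad v_0=\frac4\rho+\frac4\eps .
\]
A vertex is a \emph{hub} if its in-degree exceeds $n^{1-\delta}$. A vertex is \emph{light} if none of its out-neighbours is a hub.

\begin{tcolorbox}[title={Algorithm $\Alg$}]
\begin{enumerate}
\item If the game has a PNE, output it.
\item If there is a stable $k$-fold cycle with at most $v_0$ vertices, for any $k$, output its equilibrium.
\item For each $k\le1/\eps$ in turn, start with the subgraph $G$ of $\D$ induced by the light vertices. While $G$ contains a $k$-fold cycle with at most $\log n$ vertices, take one with the fewest vertices. If it is stable in $\D$, output its equilibrium. Otherwise delete its arcs from $G$.
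\item Report failure.
\end{enumerate}
\end{tcolorbox}

The algorithm stops at its first output, which is correct by Lemma~\ref{lm:NE}. For large $n$, its supports have size at most $\log n$. Steps 1 and 2 are exhaustive searches of polynomial size. In Step~3 there are at most $2n^2$ iterations for each $k$. The bags $V_1\cup V_i\cup V_{i+1}$ show that a $k$-fold cycle has treewidth less than $3k$, so colour coding performs each iteration in polynomial time.

\section{Regime 0: pure Nash equilibria}\label{sec:reg0}

At the two ends of the range, Step 1 suffices. Both estimates below are from~\cite[Section 3]{CLVZ25}.

\begin{tcolorbox}
\begin{lm}\label{lm:pure}
If $np\to0$ or $np^2/\log n\to\infty$, then $\PP(\text{there is no PNE})\le e^{-(1-o(1))J}$.
\end{lm}
\end{tcolorbox}
\begin{proof}
A sink in $R$ and a sink in $C$ form a PNE. So there is no PNE with probability at most $2d^n$, which proves the first case. In the second case, $I\le n\log n=o(J)$, and there is no $2$-cycle with probability $e^{-(J-I)}$.
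\end{proof}

\section{Hubs and unstable cycles}\label{sec:hubs}

In Sections~\ref{sec:hubs}--\ref{sec:reg2} we assume that
\[
K/n\le p\le n^{-\eps},
\]
where $K$ is large in terms of $\eps$, and $n$ is large in terms of both. Unless stated otherwise, implicit constants may depend on $\eps$ and $K$.

\subsection{Tame digraphs}

For the analysis only, choose $q_1\in(0,q]$ and \emph{mark} each arc independently with probability $q_1/q$. Under $\QQ$, a slot then holds a marked arc with probability $q_1$. A marked digraph is \emph{tame} if
\begin{enumerate}[label=(T\arabic*),leftmargin=1.5cm]
\item the vertices of in-degree greater than $8d$ have total in-degree at most $n^{1+\delta/2}$, and
\item at most $16n^2q_1+n^{1+\delta/2}$ arcs are marked.
\end{enumerate}
Deleting arcs preserves tameness. By (T1), a tame digraph has $O(n^{2-\delta/2})$ arcs. Since $n^{1-\delta}>8d$, it also has at most $h:=n^{3\delta/2}$ hubs. The choice of $\delta$ gives
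\begin{equation}\label{eq:hp}
hp\le p^{1-\eps/4}.
\end{equation}
Thus having an arc to a hub is almost as unlikely as having one prescribed arc.

\begin{tcolorbox}
\begin{lm}\label{lm:tame}
$\QQ(\D\text{ is not tame})\le\exp(-\Omega(n^{1+\delta/2}))$.
\end{lm}
\end{tcolorbox}
\begin{proof}
If (T1) fails, then some set $S$ receives at least $t=\max\{8d|S|,n^{1+\delta/2}\}$ arcs. For each of the $4^n$ sets $S$, this has probability at most $(e/8)^t\le e^{-t}$, by \eqref{eq:tail}. For (T2), apply \eqref{eq:tail} to the marked arcs, with $N=2n^2$ and with $q_1$ in place of $p$.
\end{proof}

\subsection{The probability of many spoiled cycles}

Let $F$ be a $k$-fold cycle. A \emph{witness} against $F$ in a marked digraph is either
\begin{enumerate}[label=(\roman*),leftmargin=1.5cm]
\item an arc that joins two vertices of $F$ and does not belong to $F$, or
\item a set of $k+1$ arcs, at least one of them marked, from $V(F)$ to a single vertex that lies outside $F$ and is not a hub.
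\end{enumerate}
We call $F\subseteq\D$ \emph{spoiled} if all its arcs are marked and $\D$ contains a witness against it. We call a set of vertices \emph{clean} if no vertex receives $k+1$ unmarked arcs from it.

\begin{tcolorbox}
\begin{lm}\label{lm:witness}
Let $F\subseteq\D$ be an unstable $k$-fold cycle. If its arcs are marked, its vertices are light and $V(F)$ is clean, then $F$ is spoiled.
\end{lm}
\end{tcolorbox}
\begin{proof}
Some vertex $y$ receives $k+1$ arcs from $V(F)$. If $y\in V(F)$, then one of these arcs is not in $F$. Otherwise they form a witness of type (ii), since $y$ is not a hub and they are not all unmarked.
\end{proof}

\begin{tcolorbox}
\begin{lm}\label{lm:spoiled}
Let $1\le k\le1/\eps$, $v\le\log n$ and $g:=nq_1^k\ge1$. Suppose that
\begin{equation}\label{eq:cond}
g^v\big(np^kq_1+n^{-\delta/2}\big)=O(n^{1-2\gamma}).
\end{equation}
Let $m\ge n/\log^2n$. The $\QQ$-probability that $\D$ is tame and has at least $m$ arc-disjoint spoiled $k$-fold cycles, each with at most $v$ vertices, is at most $n^{-\gamma m/(10k)}$.
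\end{lm}
\end{tcolorbox}
\begin{proof}
Choose a witness against each of the cycles, and join two cycles if one contains an arc of the witness against the other. A witness has at most $k+1$ arcs, so every subgraph of this auxiliary graph has average degree at most $2k+2$. The auxiliary graph is therefore $(2k+3)$-colourable, and has an independent set of size $m'=\lceil m/(5k)\rceil$. Delete the arcs of these $m'$ cycles. The resulting marked digraph $G$ is tame and still contains a witness against each of them. Moreover, the probability of the outcome $\D$ equals that of $G$ multiplied by $q_1/(1-2q)$ for each deleted arc.

Now fix any tame $G$. Write $\deg(y)$ for the in-degree of $y$ in $G$, and $\deg_1(y)$ for its marked in-degree. Separating the vertices with $\deg(y)\le8d$ from the others gives
\begin{align*}
\frac1{n^{k+1}}\sum_{y\text{ not a hub}}\deg_1(y)\deg(y)^k
&\le\frac{(8d)^k(16n^2q_1+n^{1+\delta/2})+n^{(1-\delta)k}\,n^{1+\delta/2}}{n^{k+1}}\\
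&=O\big(np^kq_1+n^{-\delta/2}\big).
\end{align*}
Also $e(G)/n^2=O(n^{-\delta/2})$, where $e(G)$ is the number of arcs. List the vertices of a potential $k$-fold cycle layer by layer, starting in $R$. Choosing first a witness and the positions of its ends in the list, we see that $G$ contains a witness against at most $u^{k+1}n^u\cdot O(np^kq_1+n^{-\delta/2})$ of the potential cycles with $u$ vertices.

Give each such cycle the weight $(q_1/(1-2q))^{ku}\le2q_1^{ku}$. By \eqref{eq:cond}, the total weight over all $u\le v$ is $O(v^{k+2}n^{1-2\gamma})$, which is at most $\nu:=n^{1-\gamma}$. Summing over $G$ and over the sets of $m'$ cycles, the required probability is at most
\[
\sum_{G\text{ tame}}\QQ(G)\,\frac{\nu^{m'}}{m'!}\le\Big(\frac{e\nu}{m'}\Big)^{m'}\le n^{-\gamma m'/2}.\qedhere
\]
\end{proof}

\section{Regime 1: short cycles in sparse games}\label{sec:reg1}

In this section $K\le d\le\log^9n$. This range contains the transition at $d\sim\log n$, so we must account for hubs and for acyclic subgraphs at the same time.

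\begin{tcolorbox}
\begin{tm}\label{tm:reg1}
If $K\le np\le\log^9n$, then $\QQ(\Alg\text{ fails})\le e^{-(1-\eps)I}$.
\end{tm}
\end{tcolorbox}

We use $k=1$ and mark every arc. To satisfy \eqref{eq:cond}, we consider only cycles of length at most
\[
L:=\Big\lfloor(1+2\gamma)\frac{\log n}{\log d}\Big\rfloor\le\log n,
\]
which we call \emph{short}.

\subsection{Subgraphs with no short cycle}

Fix $\eta\in(0,1/2)$ such that $\xi:=3\eta+2\eta\log(1/\eta)\le\eps/4$, and let $T=\lceil1/\eta\rceil$. A \emph{coarse order} is an ordered partition of $V$ into $2T$ blocks, each of size at most $\lceil n/T\rceil$. A slot is \emph{backward} if it goes from a later block to an earlier one. A digraph is \emph{almost acyclic} if it has at most $\eta nd$ backward arcs in some coarse order.

\begin{tcolorbox}
\begin{lm}\label{lm:girth}
With $\PP$-probability at least $1-e^{-2nd}$, every subgraph of $\D$ with no short cycle is almost acyclic.
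\end{lm}
\end{tcolorbox}

Let $\kappa=\eta/20$. Choose $\tau>0$ small in terms of $\kappa$, and then $\beta\in(0,\tau]$ small in terms of $\kappa$ and $\tau$. These constants depend only on $\eps$, so $K$ is large in terms of them.

A non-empty set $S\subseteq V$ is \emph{crowded} if it sends at least $\kappa d|S|$ arcs of $\D$ into some set $S'$ with $|S|\le|S'|\le\min\{d^{1-\gamma}|S|,\beta n\}$. Given a set $F$ of slots and a family $\mathcal U$ of disjoint vertex sets, let $\Sigma(F,\mathcal U)$ consist of the slots $(x,y)$ such that $x$ and $y$ lie in the same member of $\mathcal U$ and $F$ has no path from $y$ to $x$ of length less than $L$.

\begin{tcolorbox}
\begin{lm}\label{lm:props}
Each of the following fails with $\PP$-probability at most $e^{-3nd}$.
\begin{enumerate}[label=\rm(P\arabic*),leftmargin=1.2cm]
\item $\D$ has at most $16nd$ arcs.
\item Every set of at most $3\tau n$ vertices meets at most $\kappa nd$ arcs.
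\item Some set $W$ of at most $\tau n$ vertices meets every crowded set.
\item Whenever $F\subseteq\D$, $|\mathcal U|\le2/\beta$ and $|\Sigma(F,\mathcal U)|\le2\beta n^2$, fewer than $\kappa nd$ arcs of $\D\setminus F$ lie in $\Sigma(F,\mathcal U)$.
\end{enumerate}
\end{lm}
\end{tcolorbox}
\begin{proof}
By \eqref{eq:tail}, (P1) fails with probability at most $(e/8)^{16nd}$, and (P2) fails with probability at most $4^n(6e\tau/\kappa)^{\kappa nd}$.

For (P3), fix $s=|S|$ and $t=|S'|$ as in the definition, and put $u=t/n\le\beta$. There are at most $\binom{2n}t^2\le u^{-4t}$ pairs $(S,S')$. By \eqref{eq:tail}, each has the required number of arcs with probability at most $(eu/\kappa)^{\kappa ds}\le u^{3\kappa ds/4}$. Also $4t\le4d^{1-\gamma}s\le\kappa ds/4$. Summing over $t$, the expected number of crowded sets of size $s$ is at most
\[
ds\,\beta^{\kappa ds/2}\le\beta^{\kappa ds/3}.
\]
Let $W$ be the union of a maximal family of disjoint crowded sets. Whether $S$ is crowded depends only on the arcs starting in $S$, so disjoint sets are crowded independently. An integer $z$ has at most $2^z$ compositions, and therefore
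\[
\PP(|W|>\tau n)\le\sum_{\tau n<z\le2n}2^z\beta^{\kappa dz/3}\le2\cdot4^n\beta^{\kappa\tau nd/3}.
\]

For (P4), take a union bound over $F$ and $\mathcal U$. We have $\sum_Fp^{|F|}=(1+p)^{2n^2}\le e^{2nd}$, and the slots outside $F$ are independent of those in $F$. So (P4) fails with probability at most
\[
e^{2nd}\,(2/\beta+1)^{2n}\,(2e\beta/\kappa)^{\kappa nd}.
\]
All four bounds are at most $e^{-3nd}$ by the choice of $\tau$, $\beta$ and $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:girth}]
Assume (P1)--(P4). Suppose that $G\subseteq\D$ has no short cycle and is not almost acyclic. We will contradict (P4).

Let $\lambda=\kappa\min\{1/T,\beta/2\}$. Split the arcs of $G$ into two sets $F$ and $F'$ so that
\begin{equation}\label{eq:split}
|e_F(S,S')-e_{F'}(S,S')|\le\lambda nd\qquad\text{for all }S,S'\subseteq V,
\end{equation}
where $e_F(S,S')$ counts the arcs of $F$ from $S$ to $S'$. This is possible because, by (P1) and Hoeffding's inequality, a uniformly random split violates \eqref{eq:split} with probability at most $16^n\cdot2e^{-\lambda^2nd/32}<1$.

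\smallskip\noindent\textbf{Step 1: parts.}
Start with the single part $V$. Suppose that some part $U$ has a subset $S$ such that $|S|\ge\beta n$, $|U\setminus S|\ge\beta n$, and at most $\beta^2n$ vertices of $U\setminus S$ receive an arc of $F$ from $S$. Add those vertices to an exceptional set $W'$, and replace $U$ by the two parts $U\setminus S$ and $S$, in this order. Repeat for as long as possible. There are at most $2/\beta$ parts at the end, so $|W'|\le2\beta n$. Every arc of $F$ from a later part to an earlier part ends in $W'$.

\smallskip\noindent\textbf{Step 2: cores.}
Remove $W\cup W'$, which has at most $3\tau n$ vertices. Then repeatedly peel off a vertex that sends fewer than $\kappa d$ arcs of $F$ to the remaining vertices of its own part. What is left of a part $U$ is its \emph{core} $U^*$. Let $z$ be the number of arcs of $F$ that have both ends in the same core.

Order $V$ part by part. Within $U$, put $U^*$ first, then the peeled vertices in reverse order of removal, and then the vertices of $W\cup W'$. An arc of $F$ from a later vertex to an earlier one meets $W\cup W'$, or is one of the fewer than $\kappa d$ arcs counted when its tail was peeled, or lies in a core. By (P2), there are at most $3\kappa nd+z$ such arcs.

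Cut this order into $2T$ intervals to obtain a coarse order. Apply \eqref{eq:split} to each interval and the union of its predecessors. It follows that $G$ has at most
\[
2(3\kappa nd+z)+2T\lambda nd\le8\kappa nd+2z
\]
backward arcs. Since $G$ is not almost acyclic, $z>6\kappa nd$. Applying \eqref{eq:split} to each core, we find that at least $5\kappa nd$ arcs of $F'$ lie in cores.

\smallskip\noindent\textbf{Step 3: distances.}
Fix $y\in U^*$, and let $S_j$ be the set of vertices reachable from $y$ in at most $j$ steps in $F[U^*]$. The set $S_j$ sends at least $\kappa d|S_j|$ arcs into $S_{j+1}\supseteq S_j$. It avoids $W$, so it is not crowded. Thus
\[
|S_{j+1}|>\min\{d^{1-\gamma}|S_j|,\ \beta n\},
\]
and more than $\beta n$ vertices are reached in $j_0=\lceil\log n/((1-\gamma)\log d)\rceil$ steps.

Continue the search in $F[U]$. As $U$ could not be split, each step adds more than $\beta^2n$ vertices until fewer than $\beta n$ vertices of $U$ are unreached. This takes at most $\lceil2/\beta^2\rceil$ steps. Since $1/(1-\gamma)<1+2\gamma$ and $\log n/\log d\to\infty$, we have $j_0+\lceil2/\beta^2\rceil<L$.

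Let $\mathcal U$ be the family of cores. We have shown that each vertex is the head of fewer than $\beta n$ slots of $\Sigma(F,\mathcal U)$, so $|\Sigma(F,\mathcal U)|\le2\beta n^2$. Every arc of $F'$ in a core belongs to $\Sigma(F,\mathcal U)$, because otherwise it would close a short cycle in $G$. Together with Step~2, this contradicts (P4).
\end{proof}

\subsection{The failure probability in Regime 1}

\begin{proof}[Proof of Theorem~\ref{tm:reg1}]
Here $\QQ(\cdot)\le e^{2d^2}\PP(\cdot)=e^{o(n)}\PP(\cdot)$, and $Kn\le I\le\min\{nd,n\log n\}$.

Apply Lemma~\ref{lm:spoiled} with $k=1$, $q_1=q$, $v=L$ and $m=\eta nd/L$. Condition \eqref{eq:cond} holds because $g^L\le n^{1+2\gamma}$, $npq\le d^2/n$ and $4\gamma\le\delta/2$. The resulting bound is at most $\exp(-\gamma\eta nd\log d/20)\le e^{-2nd}$. By Lemmas~\ref{lm:tame} and~\ref{lm:girth}, outside an event of $\QQ$-probability at most $e^{-I}$, the digraph $\D$ is tame, has fewer than $m$ arc-disjoint spoiled short cycles, and satisfies the conclusion of Lemma~\ref{lm:girth}.

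Suppose that these three statements hold and $\Alg$ fails. Let $X$ and $Y$ be the sets of light rows and light columns. Consider Step~3 with $k=1$, at the first moment when $G$ has no short cycle. The cycles deleted so far are short, and they are spoiled by Lemma~\ref{lm:witness}. So at most $mL=\eta nd$ arcs have been deleted, and what remains is almost acyclic. Consequently,
\begin{enumerate}[label=(\roman*),leftmargin=1.5cm]
\item $\D[X\cup Y]$ has at most $2\eta nd$ backward arcs in some coarse order, and
\item every vertex outside $X\cup Y$ sends an arc into a common set of at most $h$ vertices.
\end{enumerate}

Now regard $X$, $Y$, the coarse order and the set in (ii) as fixed. There are $e^{O(n)}$ choices, with a constant that depends on $\eps$ but not on $K$. Write $|X|=xn$ and $|Y|=yn$. The number $N$ of backward slots within $X\cup Y$ is at least $|X||Y|-n\lceil n/T\rceil\ge(xy-2\eta)n^2$. By Markov's inequality, (i) has $\PP$-probability at most
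\[
\eta^{-2\eta nd}\,\EE\,\eta^{{\rm Bin}(N,p)}\le\exp\big(2\eta nd\log(1/\eta)-(1-\eta)Np\big)\le e^{-(xy-\xi)nd}.
\]
Event (ii) is independent of (i) under $\PP$, and has probability at most $(hp)^{(2-x-y)n}$. By \eqref{eq:hp}, both $nd$ and $n\log(1/(hp))$ are at least $(1-\eps/4)I$. Furthermore,
\[
(2-x-y)+\max\{xy-\xi,0\}\ \ge\ 1+(1-x)(1-y)-\xi\ \ge\ 1-\eps/4 .
\]
Hence (i) and (ii) both hold with $\PP$-probability at most $e^{-(1-\eps/2)I}$. Altogether,
\[
\QQ(\Alg\text{ fails})\le e^{-I}+e^{O(n)-(1-\eps/2)I}.
\]
This is at most $e^{-(1-\eps)I}$, since $I\ge Kn$ and $K$ is large.
\end{proof}

\section{Regime 2: stable $k$-fold cycles}\label{sec:reg2}

In this section $d\ge\log^9n$, so $I=n\log(1/p)$. We show that the algorithm is extremely unlikely to fail unless almost all rows, or almost all columns, send an arc to a hub.

\begin{tcolorbox}
\begin{tm}\label{tm:reg2}
If $(\log^9n)/n\le p\le n^{-\eps}$, then $\QQ(\Alg\text{ fails})\le e^{-(1-\eps)I}$.
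\end{tm}
\end{tcolorbox}

\subsection{The choice of parameters}

Let $k$ be the largest integer with $np^k\ge K$. Then $1\le k<1/\eps$ and $np^{k+1}<K$. We choose $q_1$ and a number $v$ of vertices so that $g^v$ is slightly larger than $n$, where $g=nq_1^k$.

\smallskip\noindent\textbf{Case I: $np^k\le n^\rho$.}
Let $q_1=q$, so that every arc is marked. Let $v$ be the least multiple of $4k$ with $g^v\ge n^{1+2\gamma}$. Then $g^v\le n^{1+2\gamma+4k\rho}\le n^{1+2\gamma+\delta/25}$ and $np^kq_1\le n^{\rho-\eps}\le n^{-\delta/2}$.

\smallskip\noindent\textbf{Case II: $np^k>n^\rho$.}
Let $v$ be the least multiple of $4k$ with $v\ge4/\rho$, so that $v\le v_0$. Define $q_1$ by $g^v=n^{1+2\gamma}$. Then $n^{1/v_0}\le g\le n^{\rho/2}$. Hence $q_1\le pn^{-\rho/(2k)}\le pn^{-4\gamma}\le q$, and $np^kq_1\le Kn^{-4\gamma}$.

\smallskip
In both cases \eqref{eq:cond} holds, and
\begin{equation}\label{eq:par}
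v\le\log n,\qquad K/2\le g\le1/q_1,\qquad g^v\ge n^{1+2\gamma},\qquad nq_1\ge\tfrac12\log^9n.
\end{equation}

Let $H$ be the $k$-fold cycle with $v$ vertices. Its number of layers is divisible by $4$. Put $\alpha=\eps/4$, and call a pair $X\subseteq R$, $Y\subseteq C$ \emph{large} if $|X|,|Y|\ge\alpha n$. For each large pair, fix disjoint sets $U_1,U_3\subseteq X$ and $U_2,U_4\subseteq Y$ of size $\lfloor\alpha n/2\rfloor$.

An \emph{embedding} is an injective map on $V(H)$ that sends the $i$th layer into $U_j$, where $j\equiv i\pmod4$. It \emph{uses} the slots that are images of arcs of $H$. No cell has both of its slots used by embeddings, so these slots are independent under $\QQ$. A uniformly random embedding takes $j$ prescribed values with probability at most $(6/(\alpha n))^j$.

\subsection{The overlap of two embeddings}

\begin{tcolorbox}
\begin{lm}\label{lm:overlap}
Fix a large pair. Let $\varphi$ and $\psi$ be independent uniformly random embeddings, and let $s$ be the number of slots used by both. Then
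\[
\EE\big[q_1^{-s}\mathbf 1_{\{s\ge1\}}\big]=O\Big(\frac1{n\log^7n}\Big).
\]
\end{lm}
\end{tcolorbox}
\begin{proof}
Fix $\varphi$. The arcs of $H$ that $\psi$ sends to slots used by $\varphi$ form a subgraph of $H$, and we sum over its possible sets of components. Below, $\Gamma$ ranges over the weakly connected subgraphs of $H$ with at least one arc. If $\Gamma$ has $j$ vertices, then there are at most $vk^j$ arc-preserving injections of $\Gamma$ into $\varphi(H)$. So the expectation is at most $\prod_\Gamma(1+w_\Gamma)-1$, where
\[
w_\Gamma=v\Big(\frac{6k}{\alpha n}\Big)^jq_1^{-e(\Gamma)}.
\]
It suffices to show that $\sum_\Gamma w_\Gamma=O(1/(n\log^7n))$.

The vertex set of $\Gamma$ can be traced by an undirected walk of length less than $2j$, and it spans at most $kj$ arcs. Hence at most $v(2k)^{2j}2^{kj}$ of the subgraphs $\Gamma$ have $j$ vertices, and
\[
\sum_\Gamma w_\Gamma\le v^2\sum_{j=2}^v\ \max_{|V(\Gamma)|=j}\frac{M^j}{n^jq_1^{e(\Gamma)}}
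\]
for a constant $M\ge2$ that depends only on $\eps$. We have $n^jq_1^{e(\Gamma)}=g^jq_1^{-f}$, where $f=kj-e(\Gamma)$ is the total amount by which the in-degrees in $\Gamma$ fall short of $k$.

Suppose first that $\Gamma$ misses a layer. It then occupies an interval of at least two layers, and its vertices in the first layer have in-degree $0$. Either there are two such vertices, or a vertex of the second layer has in-degree at most $1$. In both cases $f\ge2k-1$, so $n^jq_1^{e(\Gamma)}\ge g^{j-2}n^2q_1$.

Suppose next that $\Gamma$ has $j_i\ge1$ vertices in the $i$th layer, for every $i$. Then $f\ge\sum_ij_{i+1}(k-j_i)\ge v-j$. As $1/q_1\ge g$, this gives $n^jq_1^{e(\Gamma)}\ge g^v$.

Since $K$ is large, $M\le g^{\gamma/2}$. Therefore $M/g\le1/2$ and $(g/M)^v\ge n^{1+\gamma}$. By \eqref{eq:par},
\[
\sum_\Gamma w_\Gamma\le v^2\Big(\frac{2M^2}{n^2q_1}+\frac v{n^{1+\gamma}}\Big)=O\Big(\frac1{n\log^7n}\Big).\qedhere
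\]
\end{proof}

\subsection{The existence of clean embeddings}

Call an embedding \emph{clean} if its image is clean. When $np^{k+1}$ is a large constant, most embeddings are not clean. We show that a constant proportion are.

\begin{tcolorbox}
\begin{lm}\label{lm:clean}
There is a constant $\sigma>0$ with the following property. For each large pair $X,Y$, the $\QQ$-probability that $\D$ is tame, all vertices of $X\cup Y$ are light, and the proportion of clean embeddings is less than $\sigma$, is at most $\exp(-\Omega(n^{1+\delta}))$.
\end{lm}
\end{tcolorbox}
\begin{proof}
In Case I every embedding is clean. So consider Case II, where $v\le v_0$. Give each vertex of $H$ its own subset of the appropriate $U_j$, so that these subsets are disjoint and have a common size $w=\Omega(n)$. A constant proportion of the embeddings send every vertex into its own subset. Such an embedding is clean exactly when its rows form a clean set and its columns form a clean set. By symmetry, it suffices to treat the subsets $W_1,\dots,W_{v/2}$ that lie in $R$.

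Let $\mathcal S_j$ be the set of clean tuples in $W_1\times\dots\times W_j$, so that $\mathcal S_1=W_1$. Expose the unmarked arcs starting in $W_1,W_2,\dots$ in turn. They appear independently, each with probability $q-q_1\le p$. Suppose that $j$ sets have been exposed and that $|\mathcal S_j|\ge\sigma_jw^j$ for a constant $\sigma_j>0$. Let $\deg(y)$ count the exposed arcs into the column $y$. We may assume that the exposed arcs satisfy (T1) and that $\deg(y)\le n^{1-\delta}$ for all $y$, since otherwise the event in the lemma cannot occur.

For $S\in\mathcal S_j$, let $N(S)$ be the set of columns that receive exactly $k$ unmarked arcs from $S$. Let $\pi_y$ be the proportion of $S\in\mathcal S_j$ with $y\in N(S)$. Then $\pi_y\le2^j(\deg(y)/w)^k/\sigma_j$. By our assumptions on the degrees,
\begin{equation}\label{eq:pi}
\max_y\pi_y=O(n^{-\delta}),\qquad p\sum_y\pi_y=O\big(np^{k+1}+pn^{\delta/2}\big)=O(1).
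\end{equation}

Now expose $W_{j+1}$, and let $f=|\mathcal S_{j+1}|/(w|\mathcal S_j|)$. A row $x\in W_{j+1}$ extends $S$ to a clean tuple exactly when it sends no unmarked arc to $N(S)$. The average of $|N(S)|$ is $\sum_y\pi_y$, so Jensen's inequality gives
\[
\EE f\ge(1-p)^{\sum_y\pi_y}=\Omega(1).
\]
Changing the slot $(x,y)$ changes $f$ by at most $\pi_y/w$. By \eqref{eq:pi}, the Doob martingale of $f$ has increments $O(n^{-1-\delta})$, and their conditional variances sum to at most $\sum_{x,y}p(\pi_y/w)^2=O(n^{-1-\delta})$. By Freedman's inequality, $f\ge\frac12\EE f$ except with probability $\exp(-\Omega(n^{1+\delta}))$. In that case $|\mathcal S_{j+1}|\ge\sigma_{j+1}w^{j+1}$ for a constant $\sigma_{j+1}>0$. There are fewer than $v_0$ rounds, and the lemma follows.
\end{proof}

\subsection{The failure probability in Regime 2}

\begin{proof}[Proof of Theorem~\ref{tm:reg2}]
Let $m=\lceil n\log n\rceil$. Fix a large pair and a set $Z$ of at most $kvm$ slots. Condition on the unmarked arcs. Suppose that they satisfy (T1), and that a proportion at least $\sigma$ of the embeddings are clean.

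Only $O(n^{2-\delta/2})$ cells contain an unmarked arc or a slot of $Z$, and a random embedding uses a given cell with probability $O(v/n^2)$. So a proportion at least $\sigma/2$ of the embeddings are clean and avoid all these cells. The slots that they use hold marked arcs independently, each with conditional probability at least $q_1$. By monotonicity, we may take this probability to be $q_1$.

Apply Janson's inequality to the images of these embeddings. Every image arises from the same number of embeddings, so $\mu^2/\bar\Delta$ can be computed by summing over embeddings. By Lemma~\ref{lm:overlap},
\[
\frac{\mu^2}{\bar\Delta}\ge\frac{(\sigma/2)^2}{\EE[q_1^{-s}\mathbf 1_{\{s\ge1\}}]}=\Omega(n\log^7n).
\]
There are at most $4^n$ large pairs and $\exp(O(n\log^3n))$ sets $Z$. Take a union bound over these, and use Lemmas~\ref{lm:tame}, \ref{lm:spoiled} and~\ref{lm:clean}. With $\QQ$-probability $1-\exp(-\Omega(n\log^2n))$, the following all hold.
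\begin{enumerate}[label=(\roman*),leftmargin=1.5cm]
\item $\D$ is tame.
\item $\D$ has fewer than $m$ arc-disjoint spoiled $k$-fold cycles with at most $v$ vertices.
\item For every large pair of sets of light vertices, and every set $Z$ of at most $kvm$ slots, some clean embedding uses only marked arcs outside $Z$.
\end{enumerate}

Assume (i)--(iii), and suppose that $\Alg$ fails. We claim that the light rows and light columns do not form a large pair. Suppose that they do.

In Case I, consider Step~3 for our value of $k$, at the first moment when $G$ has no $k$-fold cycle with at most $v$ vertices. By (iii), more than $kvm$ arcs have been deleted, and hence more than $m$ cycles. They are spoiled by Lemma~\ref{lm:witness}, contradicting (ii).

In Case II, take a maximal arc-disjoint family of images of clean embeddings that use only marked arcs. By (iii), it has more than $m$ members. None of them is stable, because $v\le v_0$ and Step~2 failed. Again Lemma~\ref{lm:witness} contradicts (ii), and the claim is proved.

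Therefore at least $(1-\alpha)n$ vertices on one side send an arc into a common set of at most $h$ vertices. By \eqref{eq:hp}, this has $\QQ$-probability at most
\[
2\cdot2^n(2n+1)^h(hp)^{(1-\alpha)n}\le e^{O(n)}p^{(1-\eps/2)n}.
\]
Since $\eps n\log n\le I=n\log(1/p)\le n\log n$, the theorem follows.
\end{proof}

\section{Matching lower bounds via planting}\label{sec:lower}

We now allow any $p\in(0,1)$. Let $2\le m\le n^{1/4}$. Call $r_1,\dots,r_m$ and $c_1,\dots,c_m$ the \emph{inner} vertices, and call the rest \emph{outer}. A \emph{filling} is a bipartite digraph on the inner vertices with no $2$-cycle and no sink. We will arrange the other cells so that solving the game means solving its filling.

\subsection{Frames}

\begin{tcolorbox}
\begin{df}
A \emph{frame} is a set of arcs, with no $2$-cycle and no arc between inner vertices, such that
\begin{enumerate}[label=(F\arabic*),leftmargin=1.2cm]
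\item no arc goes from an inner vertex to an outer vertex;
\item every outer column has an out-neighbour, and so does every outer row that is not isolated;
\item either the outer vertices span no cycle, or some outer row receives an arc from every outer column.
\end{enumerate}
\end{df}
\end{tcolorbox}

\begin{tcolorbox}
\begin{lm}\label{lm:frame}
If $\D$ is the union of a frame and a filling, then every Nash equilibrium is supported on inner vertices, and so is an equilibrium of the filling.
\end{lm}
\end{tcolorbox}
\begin{proof}
Take any equilibrium. Every column has an out-neighbour, so the row player's payoff is positive. Hence every row in the support has an in-neighbour in the support. Such a row is not isolated, so it has an out-neighbour, and the column player's payoff is positive too. Thus every vertex of the support has an in-neighbour in the support.

Suppose that the support contains an outer vertex. Walking backwards from it and using (F1), we find a cycle of outer vertices in the support. By (F3), some row $r^*$ receives an arc from every outer column. Let $(r,c)$ be an arc of the cycle with $r\in R$. All in-neighbours of $r$ are outer columns, and $c$ is not one of them. Since $c$ is in the support, $r^*$ earns strictly more than $r$, a contradiction.
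\end{proof}

\subsection{The probability of a frame}

Let $\mathcal F$ be the event that the arcs of $\D$ with at least one outer end form a frame.

\begin{tcolorbox}
\begin{lm}\label{lm:prob}
If $d\ge1$, then $\QQ(\mathcal F)\ge\exp(-I-2md-4n)$. If $d<1$, then for each fixed $\zeta\in(0,1)$ we have $\QQ(\mathcal F)\ge\exp(-(1+\zeta)I-O(n))$, where the constant depends only on $\zeta$.
\end{lm}
\end{tcolorbox}
\begin{proof}
We give two constructions.

\smallskip\noindent\textbf{A row of ones.}
Let $d\ge1$. Property (F1) holds with probability at least $(1-q)^{2mn}\ge e^{-2md}$. Require in addition the arc $(r_n,c_1)$ and the arcs $(c_j,r_n)$ for $j>m$. These are at most $n$ arcs, each with conditional probability at least $q\ge p/2$. Each of the other outer rows has an out-neighbour independently, with conditional probability at least $1-(1-q)^n\ge1/3$. So
\[
\QQ(\mathcal F)\ge e^{-2md}(p/6)^n .
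\]

\noindent\textbf{An acyclic digraph.}
Let $b=n$ if $d\ge1$, and $b=\lceil\zeta n\rceil$ otherwise. Order the vertices as $r_1,c_1,r_2,c_2,\dots$. Require that $r_{b+1},\dots,r_n$ be isolated, and that every arc with an outer end go from a later vertex to an earlier one. If $d\ge1$, this has probability at least $(1-q)^{n^2}\ge e^{-nd}$. If $d<1$, it has probability at least $(1-2q)^{n^2}\ge e^{-3n}$. It guarantees (F1) and (F3).

Conditionally, the permitted slots are independent, and each is an arc with probability $q/(1-q)=p$. A vertex with $i$ permitted outgoing slots has an out-neighbour with probability $1-(1-p)^i\ge\min\{d,1\}\,i/(2n)$. The row $r_i$ has $i-1$ such slots for $m<i\le b$. The column $c_j$ has $\min\{j,b\}\ge bj/n$ such slots for $j>m$. Since $n!\ge(n/e)^n$, property (F2) has conditional probability at least
\[
\min\{d,1\}^{(1+\zeta)n}\,(2e)^{-2n}\,(b/n)^n .
\]
This proves the bound for $d<1$. For $d\ge1$, take the better of the two constructions.
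\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorems~\ref{tm:main} and~\ref{tm:cond}]
\emph{Upper bounds.}
We may assume that $\eps\le1/10$ and, for Theorem~\ref{tm:cond}, that $\eps\le c\le1/4$. Part (a) of Theorem~\ref{tm:cond} follows from Theorems~\ref{tm:reg1} and~\ref{tm:reg2}. The algorithm succeeds whenever there is a $2$-cycle, so
\[
\PP(\Alg\text{ fails})=e^{-(J-I)}\,\QQ(\Alg\text{ fails}).
\]
This gives part (a) of Theorem~\ref{tm:main} for $K/n\le p\le n^{-\eps}$. Lemma~\ref{lm:pure} covers $p>n^{-\eps}$ and $np\to0$. The supports output by $\Alg$ have size at most $\log n$, and $\eps$ is arbitrary, so the upper bounds in (c) follow as well.

\smallskip\noindent\emph{The cost of planting.}
Under $\QQ$, the inner cells are independent of the others. They form any given filling with probability at least
\[
\theta:=\min\{q,1-2q\}^{m^2}\ge\big(p(1-p^2)/4\big)^{m^2}.
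\]

For Theorem~\ref{tm:cond}, take $m=\lfloor n^c\rfloor$. Then $md\le n=o(I)$ and $\log(1/\theta)=o(n)$, so Lemma~\ref{lm:prob} gives
\begin{equation}\label{eq:lowQ}
\theta\,\QQ(\mathcal F)\ge e^{-(1+o(1))I}.
\end{equation}

For Theorem~\ref{tm:main}, take $m=\lfloor n^{1/4}\rfloor$. If $d\le n^{2/3}$, then $md\le n=o(I)$. If $d>n^{2/3}$, then $md+n=o(d^2)$ and $d^2\le J$. In both cases $md+n=o(J)$. Also $\log(1/p)\le\log n+J/n$ and $\log(1/(1-p^2))\le J/n^2$, so $\log(1/\theta)=o(J)$. As $\zeta$ is arbitrary in Lemma~\ref{lm:prob},
\begin{equation}\label{eq:lowP}
(1-p^2)^{n^2}\,\theta\,\QQ(\mathcal F)\ge e^{-(1+o(1))J}.
\end{equation}

\noindent\emph{The lower bounds in} (c).
Let the filling be a cycle through all $2m$ inner vertices. In an equilibrium, every vertex of the support has an in-neighbour in the support. By Lemma~\ref{lm:frame}, both supports therefore have size $m>s$. Now apply \eqref{eq:lowQ} or \eqref{eq:lowP}.

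\smallskip\noindent\emph{Part} (b).
Suppose that a polynomial-time algorithm fails with probability less than $e^{-(1+\eps)J}$ for all large $n$. For each $n$, fix its random bits so that this remains true. If every frame had a filling on which the algorithm fails, then the failure probability would be at least the left-hand side of \eqref{eq:lowP}, which is impossible for large $n$. So there is one frame with which the algorithm succeeds for every filling. Hard-wire this frame. By Lemma~\ref{lm:frame}, we obtain circuits of size polynomial in $m$ that solve all fillings, for every large $m$. The conditional case is identical, using \eqref{eq:lowQ}.

It remains to reduce an arbitrary win-lose game to a filling. If the game has a PNE, we output it. Otherwise it has at least one arc and no $2$-cycle. Every sink is isolated, since a sink and one of its in-neighbours would form a PNE. Delete the isolated vertices. They earn nothing, so an equilibrium of what remains is an equilibrium of the game. Pad both sides to a common size $m$ with new vertices, each having no in-neighbour and one arc to an old vertex. The result is a filling. Its equilibrium payoffs are positive, so the new vertices are never played. As solving win-lose games is PPAD-hard~\cite{AKV05,CDT09}, PPAD has polynomial-size circuits.
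\end{proof}

Finally, take $\eps=1/10$. For large $n$ and every $p\ge K/n$, Lemma~\ref{lm:pure} and Theorems~\ref{tm:reg1} and~\ref{tm:reg2} show that $\Alg$ fails with probability at most $4^{-n}$. If it fails, we can test all $4^n$ pairs of supports by linear programming. This gives the expected polynomial running time stated in the introduction.

\section{Conclusion}

For $np\to0$ and for $np\to\infty$, we determined the exponent of the probability that a random win-lose game has no equilibrium with small supports. Unless PPAD has polynomial-size circuits, this is also the best failure exponent that polynomial-time algorithms can approach. Three questions remain. First, what is the exponent when $np$ tends to a positive constant? Second, the degree of our running time grows as $\eps\to0$. Can a single polynomial-time algorithm achieve $e^{-(1-o(1))J}$? Third, Theorem~\ref{tm:cond} requires $p\le n^{-c}$. For constant $p$, can a random win-lose game conditioned on having no payoff pair $(1,1)$ be solved in polynomial time with high probability?

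\end{document}
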